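# The cost of parallelism in time for scale-invariant solvers on h-refined grids: from time marching to space–time elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many operations are needed to shorten the sequential chain of an implicit time-marching scheme. The scheme makes $n=2^r$ steps on grids refined $r$ times towards a moving Lipschitz singularity, and its matrix entries are independent inputs. We consider scale-invariant solvers, a class that allows cancellation and contains Gaussian elimination with diagonal pivots in any order. We restrict their temporal depth $D$, a measure that does not charge for spatial solves.

For uniform grids in two space dimensions, and for moving surfaces in three, the optimal work is $n^5/D+n^6/D^3$, up to logarithmic factors, for $Cr^2\le D\le n/200$. This curve joins the cost $n^4$ of time marching to the cost $n^6$ of space–time nested dissection. We also determine the curves for moving edges and points. For uniform grids in three space dimensions, we obtain the optimal work $n^9$ at polylogarithmic depth, and $n^8/D$ for $\sqrt n\le D\le n/200$ when the spatial LU factors are independent inputs, again up to logarithmic factors.

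## 1. Introduction

A time-dependent finite element problem can be solved step by step or all at once. Skotniczny, Paszyńska, Rojas and Paszyński [1] compared the two approaches on grids refined $r$ times towards a space–time singularity of dimension $q$. For $q=3$ and $n=2^r$, their direct solver needs $O(n^4)$ operations for time marching and $O(n^6)$ for the space–time formulation. They point out that parallelism could compensate for this difference, since time marching is a chain of $n$ dependent steps, and they leave the parallel analysis for future work.

Two upper bounds cannot settle this matter. There might be a solver with the work of time marching and the parallelism of space–time elimination, or a useful compromise between them. In this work we determine which compromises exist within a broad class of solvers.

We apply all solvers to the same linear system, obtained by stacking the $n$ implicit steps. A solver may be any arithmetic program that respects rescaling of the individual unknowns and does not break down on the identity matrix. Its *temporal depth* counts the consecutive multiplications in which both factors involve the time coupling or the data. Time marching has temporal depth $n-1$. We write $W(D)$ for the least work at temporal depth at most $D$.

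Our findings are the following. Matching bounds are understood up to powers of $r$ and for $Cr^2\le D\le n/200$.

- For $q=3$, we prove that $W(D)$ has order $n^5/D+n^6/D^3$. Shortening the chain by a factor $L$ therefore multiplies the work of time marching by $L+L^3/n$. The optimal solver factorizes time slabs by marching inside them. For $L\le\sqrt n$ its overhead is $L$, whereas slabs with dense fronts have overhead $L^2$.
- For $q=2$, the optimal work is $n^3/D$, and for $q=1$ it is $n$. This covers every locally refined grid type tabulated in [1]. Only for a moving point is parallelism in time essentially free.
- For every $q\ge2$, the space–time cost $n^{3(q-1)}$ is optimal at polylogarithmic temporal depth. For the uniform grid with $q=4$, the overhead $L$ is optimal for $L\le\sqrt n$ among solvers that take the spatial LU factors as independent inputs. The rest of the curve for $q=4$ remains open.

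Section 2 reviews earlier work and defines the grids and solvers. Section 3 states the results, and Section 4 concludes. Appendix A constructs the solvers. Appendices B and C prove the lower bounds.

## 2. Preliminaries

### 2.1. Complexity literature review and assumptions

Nested dissection is due to George [2], and its multi-frontal implementation to Duff and Reid [3]. Pan and Reif [4] gave a highly parallel version. Parallelism in time goes back to Nievergelt [5], who integrated each time interval from many initial states; see the survey [6]. Our solver combines these ideas.

Hyafil and Kung [7] proved that parallel evaluation of a scalar linear recurrence loses a constant factor in efficiency. The closest predecessor of our lower bounds is due to Snir [8]. For the product of $t$ dense $m\times m$ matrices between two vectors, he showed that a monotone circuit of size $W$ and depth $D$ satisfies $W+m^3D=\Omega(tm^3)$. There, the overhead jumps to its maximum as soon as $D=o(t)$. In our problem the matrices are sparse, each step contains an inversion, cancellation is allowed, and the overhead grows through two polynomial regimes.

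Solomonik, Carson, Knight and Demmel [9] proved trade-offs between synchronization and work for schedules of a fixed dependency graph. Here the dependency graph is itself optimized.

Our proofs use the method of weighting parse trees of Jerrum and Snir [10], applied to random paths that are hard to predict. Such paths were used for a different purpose by Benjamini, Pemantle and Peres [11].

The dimension $d$ and the polynomial order are fixed. Constants $c,C>0$ depend only on $d$ and the constant $c_0$ below. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $r$.

### 2.2. Grids refined towards a moving singularity

We take the smallest element size and the time step as units, so the spatial domain is $\Omega=[0,n]^{d-1}$. Let $1\le q\le d$ and $s=q-1$. At time $t$ the singularity is
$$\Sigma_t=\{(y,\varphi(y,t)):y\in[0,n]^s\},$$
where $\varphi:[0,n]^{s+1}\to[0,n]^{d-q}$ has Lipschitz constant at most $c_0$. The case $q=d$ gives $\Sigma_t=\Omega$, that is, a uniform grid.

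Each unknown $z$ belongs to a *slice* $t(z)\in\{1,\dots,n\}$. It has a nonempty, relatively open support $O_z\subset\Omega$ and a size $h_z\in\{1,2,4,\dots,n\}$. We assume the following.

- **(G1)** In each slice the supports cover $\Omega$, $\operatorname{diam}O_z\le c_0h_z$, and a ball of radius $h$ meets at most $c_0$ supports of size $h$.
- **(G2)** For every $x\in O_z$, we have $h_z/c_0\le1+\operatorname{dist}(x,\Sigma_{t(z)})\le c_0h_z$.

These are the usual properties of continuous finite elements, boundary unknowns included, on 1-irregular grids refined towards $\Sigma_t$. The *shadow* of $z$ is the projection of $O_z$ onto the $y$-coordinates.

### 2.3. The linear system

An implicit one-step scheme has the form
$$(1-A_t)u_t=B_tu_{t-1}+f_t,\qquad t=1,\dots,n,\tag{1}$$
with $u_0=0$ and the initial data included in $f_1$.

We draw an edge $z\to z'$ whenever $O_z\cap O_{z'}\ne\emptyset$ and $t(z')-t(z)\in\{0,1\}$. It carries the entry $(z',z)$ of $A$ if the slices are equal, and of $B$ otherwise. In the second case the edge is called *temporal*. The entries on edges and the entries of $f$ are independent inputs. All other entries vanish.

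### 2.4. Scale-invariant solvers and temporal depth

Rescaling the unknowns by $u_z\mapsto\lambda_zu_z$ multiplies $f_z$ by $\lambda_z$ and the entry on $z\to z'$ by $\lambda_{z'}/\lambda_z$. Accordingly, we give $f_z$ the *type* $e_z$, the unit vector indexed by $z$, and we give that entry the type $e_{z'}-e_z$.

**Definition.** A *scale-invariant solver* is a straight-line program with operations $+,-,\times,/$ and real constants that computes each $u_z$, with type $e_z$, under the following rules.

1. Nonzero constants have type $0$. Types add under multiplication and subtract under division.
2. Only values of equal type are added or subtracted, and the result has that type.
3. No divisor vanishes when all inputs are zero, that is, on the identity system.

Gaussian elimination with diagonal pivots is scale-invariant for every ordering. Indeed, the entry $(z',z)$ of each Schur complement has type $e_{z'}-e_z$, and all pivots equal $1$ on the identity system. The class also contains multi-frontal elimination, static condensation, cyclic reduction, explicit inversion of principal blocks, and prefix products of propagators.

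The class does not contain Strassen multiplication, Fourier transforms, orthogonalization, geometric multigrid, or off-diagonal pivoting.

The *work* of a solver is its number of operations. A value is *dynamic* if it is computed from at least one entry of $B$ or $f$. The *temporal depth* is the largest number of multiplications of two dynamic values along a chain of dependent operations. Factorizing $1-A_t$ and solving with its factors thus costs work but no temporal depth. The temporal depth never exceeds the parallel running time.

We denote by $W(D)$ the least work of a scale-invariant solver for (1) with temporal depth at most $D$.

## 3. Computational complexities between time marching and space–time elimination

### 3.1. Computational complexities at a prescribed temporal depth

The first two theorems hold for all grids of Section 2.2.

**Theorem 1 (lower bounds).** Let $q\ge2$ and $1\le D\le n/200$. Then
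$$W(D)\ge c\,\frac{n^{2q-1}}{D}.$$
If also $D^2\le n/200$, then
$$W(D)\ge c\,\frac{n^{3q-3}}{D^{q}}.$$

**Theorem 2 (upper bounds).** Let $Cr^2\le D\le n$. Then $W(D)=\tilde O(n)$ for $q=1$, and $W(D)=\tilde O(n^3/D)$ for $q=2$. For $q\ge3$,
$$W(D)=\tilde O\!\left(\frac{n^{3q-4}}{D}+\frac{n^{3q-3}}{D^3}\right).$$

**Corollary 3.** For $Cr^2\le D\le n/200$,
$$W(D)=\begin{cases}\tilde\Theta(n),&q=1,\\ \tilde\Theta(n^3/D),&q=2,\\ \tilde\Theta(n^5/D+n^6/D^3),&q=3.\end{cases}$$
For every $q\ge2$, we have $W(D)=\tilde\Theta(n^{3q-3})$ when $Cr^2\le D\le r^{O(1)}$.

*Proof.* For $q=1$, there are at least $n$ distinct outputs to compute. For $q=3$ and $D^2>n/200$, the term $n^6/D^3$ is at most $200\,n^5/D$. Everything else follows directly from Theorems 1 and 2. ∎

Table 1 compares these results with the estimates of [1]. The space–time estimates there concern a matrix assembled on a space–time mesh, while ours concern the stacked system (1). Nevertheless, the two costs found in [1] are the two ends of our curves, up to powers of $r$.

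| Space–time grid | $q$ | Time marching [1] | Space–time [1] | Optimal work at temporal depth $D$ |
|---|---|---|---|---|
| 3D edge, 4D edge | 1 | $rn$ | $n$ | $n$ |
| 3D face, 4D face | 2 | $n^2$ | $n^3$ | $n^3/D$ |
| 3D uniform, 4D hyperface | 3 | $n^4$ | $n^6$ | $n^5/D+n^6/D^3$ |
| 4D uniform | 4 | $n^7$ | $n^9$ | $n^9$ for $D\le r^{O(1)}$; see also Theorem 4 |

*Table 1. Orders of work. The last column holds for scale-invariant solvers and $Cr^2\le D\le n/200$, up to powers of $r$.*

### 3.2. Computational complexity with factorized slices

For $q\ge4$, Theorems 1 and 2 leave a gap. For $D\ge\sqrt n$ we can close it in a narrower model, in which the solver starts from the spatial factorizations and uses no algebraic relations among their entries.

Consider multilinear elements on the uniform grid $\{0,\dots,n\}^s$. Order each slice by the nested dissection of Appendix A.1, with the plane $y_1=n/2$ last. Replace $1-A_t$ in (1) by $(1-\mathsf L_t)(1-\mathsf U_t)$, where $\mathsf L_t$ is strictly lower triangular and $\mathsf U_t$ is upper triangular. Both have the filled pattern of this ordering. Their entries are independent inputs, with types assigned as before. Let $W_{LU}(D)$ be the corresponding least work.

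**Theorem 4.** Let $q=d\ge3$ and $1\le D\le n/200$. Then $W_{LU}(D)\ge c\,n^{3q-4}/D$. If also $D\ge\max(\sqrt n,Cr^2)$, then
$$W_{LU}(D)=\tilde\Theta(n^{3q-4}/D).$$

For the 4D uniform grid this is $\tilde\Theta(n^8/D)$, which is $n/D$ times the cost of time marching.

### 3.3. Impact of the number of processors and of inexact solution

Suppose that $N_{\rm proc}$ processors, each performing one operation per step, run a scale-invariant solver in $n/L$ steps, where $L\ge200$. The temporal depth is at most $n/L$, and the work is at most $N_{\rm proc}\,n/L$. For $q\ge2$, Theorem 1 gives
$$N_{\rm proc}\ge c\,n^{2q-3}L^2 .$$
Thus the speed-up beyond the chain of $n$ steps grows at most as the square root of the number of processors, even with free communication. For $q=2,3$, the parallel efficiency relative to time marching is $\tilde O(1/L)$.

Exactness plays only a small role in Theorem 1. Take a simple path from slice $1$ to slice $n$. Set its entries, and the entry of $f$ at its start, equal to $1$, and set all other inputs to $0$. The solution at the end of the path is $1$. The proof only needs the corresponding output to be nonzero on each such input (Appendix B.1). Hence the theorem also covers scale-invariant incomplete factorizations and fixed iterations whose error on these inputs is less than $1$.

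## 4. Conclusions

For scale-invariant solvers and $q\le3$, the costs of time marching and of space–time elimination lie at the two ends of one optimal curve. For moving edges and surfaces, no ordering or rearrangement of the elimination combines the work of the first with the parallelism of the second. For $q=3$, marching inside slabs is optimal up to the speed-up $\sqrt n$, and nested slabs are optimal beyond it.

The lower bounds concern solvers that accept arbitrary entries in the given pattern. They do not restrict methods that exploit parabolic smoothing, such as space–time multigrid [12], or coefficients that are constant in time. The upper bounds concern temporal depth and leave aside the latency of the mutually independent spatial factorizations. The main case left open is the full curve for the 4D uniform grid.

## Appendix A. Computational complexity of the slab solvers

### A.1. Partition tree and fronts

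Let $s\ge2$. Partition $[0,n]^s$ recursively into disjoint dyadic cubes, down to side $1$. A *slab* of length $a$, where $a$ is a power of two, is one of the $n/a$ consecutive groups of $a$ slices. For a slab and a cube $Q$, define the following sets of unknowns of that slab:

- $V(Q)$ contains those whose shadow lies in $Q$.
- $S(Q)$ contains those in $V(Q)$ whose shadow lies in no child of $Q$.
- $E(Q)$ contains those whose shadow meets $Q$ without lying in it.

The *front* is $F(Q)=S(Q)\cup E(Q)$. Coupled unknowns have intersecting shadows, so all outside neighbours of $V(Q)$ belong to $E(Q)$. Nested dissection eliminates the sets $S(Q)$ in post-order.

**Lemma A.1.** If $Q$ has side $m$, then $|F(Q)|=O(ar\,m^{s-1})$. Every unknown has $O(1)$ neighbours.

*Proof.* Consider the unknowns of size $h$ in one slice whose shadows meet a given cube of side $h$. By (G2) and the Lipschitz condition, their supports lie in a ball of radius $O(h)$. By (G1), there are $O(1)$ of them. This proves the front bound for $m=1$.

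For $m\ge2$, the shadow of a member of $F(Q)$ meets some child of $Q$ without lying in it. It is therefore within $O(h)$ of the boundary of that child. This neighbourhood is covered by $O((1+m/h)^{s-1})$ cubes of side $h$. Summing over the $r+1$ sizes and the $a$ slices gives the front bound.

Finally, coupled unknowns have comparable sizes by (G2) and the Lipschitz condition, so (G1) bounds the number of neighbours. ∎

Let $M=A+B$, restricted to the slab, and let $G_Q=(1-M_{V,V})^{-1}$, where we omit the argument $Q$ of the sets. The *factors* of the slab are
$$\Delta_Q=(G_Q)_{S,S},\qquad \Lambda_Q=M_{E,V}(G_Q)_{V,S},\qquad \Gamma_Q=(G_Q)_{S,V}M_{V,E}.\tag{A.1}$$
These are the inverse pivot blocks and, up to sign, the multipliers of block Gaussian elimination.

Given the factors, a system with right-hand side $g$ is solved in two passes. The upward pass performs $g_E\leftarrow g_E+\Lambda_Qg_S$, and the downward pass performs $u_S=\Delta_Qg_S+\Gamma_Qu_E$. Using only the subtree of $Q$, and dropping indices outside $V(Q)$, applies $G_Q$ to a vector. This takes temporal depth $O(r)$ and work
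$$O\Big(\sum_{Q'\subseteq Q}|F(Q')|^2\Big)=\tilde O(a^2m^{2s-2}),\tag{A.2}$$
where we used $2s-2\ge s$.

### A.2. Analysis: singularities with $q\ge3$

**Lemma A.2.** Given the factors of all slabs of length $a$, those of all slabs of length $b>a$ can be computed with work $\tilde O(ab\,n^{3s-2})$ and additional temporal depth $O(rb/a)$.

*Proof.* Fix a long slab and a cube $Q$ of side $m$. By (A.1), it suffices to apply $G_Q$ to the unit vectors of $S$ and to the columns of $M_{V,E}$, and to multiply the first group of results by $M_{E,V}$. There are $|F(Q)|=\tilde O(b\,m^{s-1})$ such vectors.

The matrix $1-M_{V,V}$ is block lower bidiagonal over the $b/a$ short slabs. We apply its inverse by marching through them, using (A.2) in each one. Per vector, this takes work $\tilde O(ab\,m^{2s-2})$ and temporal depth $O(rb/a)$. The products with $B$ and $M_{E,V}$ fit within these bounds, since only $\tilde O(b\,m^{2s-2})$ entries of $M$ have a row or column in $V$.

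All vectors, cubes and long slabs are treated independently. The total work is
$$\frac nb\sum_{m=1,2,4,\dots,n}\Big(\frac nm\Big)^s\,\tilde O(ab^2m^{3s-3})=\tilde O(ab\,n^{3s-2}).\qquad∎$$

Let $C_1$ be a large constant. Let $\delta$ be the largest power of two not exceeding $D/(C_1r^2)$, and let $L$ be the smallest power of two not less than $C_1rn/D$. For $D\ge Cr^2$, we have $\delta\ge2$ and $L\le n$. The solver proceeds as follows.

1. Compute the factors of each single slice by nested dissection.
2. Apply Lemma A.2 through the slab lengths $\max(1,L/\delta^j)$, in increasing order, ending at $L$.
3. March through the $n/L$ slabs of length $L$ with the right-hand side $f$.

Step 1 has work $\tilde O(n^{3s-2})$ and temporal depth $0$. Step 2 has at most $r$ stages, each of temporal depth $O(r\delta)$. Step 3 has work $\tilde O(Ln^{2s-1})$ and temporal depth $O(rn/L)$. For large $C_1$, the total temporal depth is at most $D$.

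The total work is
$$\tilde O\big(n^{3s-2}L\max(1,L/\delta)\big)=\tilde O\big(n^{3s-1}/D+n^{3s}/D^3\big).$$
Every computed matrix entry $(z',z)$ has type $e_{z'}-e_z$, and the only divisors are the pivots of step 1. Hence the solver is scale-invariant. This proves Theorem 2 for $q\ge3$.

### A.3. Analysis: singularities with $q\le2$

Let $s=1$ and choose $L$ as above. Within a slab of length $L$, replace the shadow of $z$ by its product with the set of those times among $t(z)-1,t(z)$ that belong to the slab. These sets still intersect for coupled unknowns.

Bisect the slab in $y$ until the width is $L$, and then bisect in both $y$ and $t$. By the count in Lemma A.1, a cut at fixed $y$ meets $O(r)$ unknowns per slice, and a cut of width $m$ at fixed time meets $O(rm)$ unknowns. A box of width $m$ therefore has a front of size $O(r\min(m,L))$. The cubes of the front sizes sum to $\tilde O(nL^2)$ per slab.

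Compute the factors by block elimination from the leaves to the root. Each pivot block is block lower triangular in time, and its diagonal blocks are computed from $A$ alone. Invert these first. Then apply, recursively on halves of the time interval,
$$\begin{pmatrix}X&0\\Y&Z\end{pmatrix}^{-1}=\begin{pmatrix}X^{-1}&0\\-Z^{-1}YX^{-1}&Z^{-1}\end{pmatrix}.$$
A front $F$ costs work $\tilde O(|F|^3)$ and temporal depth $O(r)$. Factorizing all slabs and marching through them takes work $\tilde O(n^2L)=\tilde O(n^3/D)$. The temporal depth is $O(r^2+rn/L)$, which is at most $D$.

For $s=0$, each slice has $O(r)$ unknowns. Form the affine maps $u_{t-1}\mapsto u_t$ and compose them by parallel prefix [13]. This takes work $\tilde O(n)$ and temporal depth $O(r)$.

Both solvers are scale-invariant for the same reason as before. This completes the proof of Theorem 2. ∎

## Appendix B. Lower bounds for grids refined towards a singularity

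A solver must assemble the product of the entries along every path. Small temporal depth forces it to assemble long pieces separately from the data. We choose a random path for which any single multiplication is unlikely to help with such a piece.

### B.1. Parse trees

By rule 3, each value of a solver is a formal power series in the inputs. By induction, all its monomials have the type of that value. Every divisor has a nonzero constant term, and hence has type $0$.

Let $P$ be a simple path from slice $1$ to slice $n$. We regard the entry of $f$ at its first vertex as an additional *source edge*. For a set $I$ of these edges, let $x^I$ be the product of their entries. The types of the edges of $P$ are linearly independent, so the type of $x^I$ determines $I$.

If $I$ does not contain the source edge, the type of $x^I$ is nonzero exactly at the endpoints of the maximal subpaths of $I$. We call these vertices the *breakpoints* of $I$.

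By the Neumann series, $x^P$ occurs in the output at the last vertex of $P$. This is our only use of exactness. If all inputs outside $P$ are set to zero, linear independence shows that every value becomes a multiple of a single monomial, and every divisor becomes a constant. Thus the occurrence of $x^P$ is equivalent to the test in Section 3.3.

**Lemma B.1.** For a solver of temporal depth at most $D$, there is a binary tree with root $P$ and single edges as leaves, with the following properties.

1. Each inner node is the disjoint union of its children $I,J$. It is assigned to a multiplication whose operands contain $x^I$ and $x^J$.
2. Different nodes are assigned to different multiplications.
3. On each root-to-leaf path, at most $D$ nodes have a temporal or source edge in both children.

*Proof.* Trace $x^P$ backwards through the program. A monomial of a sum or difference occurs in one of the operands.

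If $x^I$ occurs in a quotient, it occurs in the numerator. Indeed, the reciprocal of the divisor has type $0$, so its only monomial dividing $x^I$ is $1$.

A monomial of a product is a product of monomials of the operands. If one of these is $1$, we follow the other. Otherwise we create an inner node and follow both. This gives property 1.

Different nodes are different sets and so have different types, which gives property 2. The nodes counted in property 3 are multiplications of dynamic values along one dependency chain. ∎

Fix one such tree for each $P$. Its *spine* is the path from the root to the source edge. The subtrees hanging from the spine are its *branches*. By property 3, at most $D$ branches contain temporal edges.

Now let $P$ be random. For a multiplication $g$, consider all unknowns at which the type of either operand is nonzero. Let $\pi(g)$ be the probability that all of them lie on $P$. For an inner node $\nu$ assigned to $g$, write $\pi(\nu)=\pi(g)$.

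**Lemma B.2.** The work of the solver is at least $\mathbb E\sum_\nu1/\pi(\nu)$, where the sum runs over the inner nodes of the branches.

*Proof.* If $g$ is assigned to such a node, the unknowns defining $\pi(g)$ are the breakpoints of its children, so they lie on $P$. Thus $g$ is used with probability at most $\pi(g)$, and at most once per tree. It contributes at most $1$ to the expectation. ∎

### B.2. Analysis of trees of small temporal depth

Set $L=n/(200D)\ge1$, and let $\ell,\theta>0$ satisfy $\theta\ell=L$. Suppose the vertices of $P$ carry a nondecreasing *clock* $\xi$ such that
$$\text{a subpath whose clocks lie in an interval of length }b\text{ has at most }2\theta b+1\text{ temporal edges.}\tag{B.1}$$
Let $\tau(I)$ be the number of temporal edges in $I$. Thus $\tau(P)=n-1$.

Consider an inner node $\nu$ of a branch. Name its children so that $\tau(I)\ge\tau(J)$, and call $I$ the *heavy* child. The node is *large* if $\tau(I)\ge25L$.

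For a large node, let $\alpha$ and $\beta$ be the clocks of the first and last vertices of $I$. By (B.1), $\beta-\alpha\ge12\ell$. Define
$$\rho(\nu)=\min\Big(\ell,\ \max_z\operatorname{dist}\big(\xi(z),\{\alpha,\beta\}\big)\Big),$$
where $z$ runs over the breakpoints of $I$ and $J$. The two ends of $I$ and a maximizing $z$ are breakpoints, possibly with a repetition, whose clocks can be numbered so that
$$|\xi_1-\xi_2|\ge6\ell,\qquad|\xi_1-\xi_3|\ge6\ell,\qquad|\xi_2-\xi_3|\ge\rho(\nu).\tag{B.2}$$

**Lemma B.3.**

(i) The sum of $\rho(\nu)$ over the large nodes is at least $n/(100\theta)$.

(ii) If $D\le L$, the same bound holds for some set of at most $Dn/(25L)$ large nodes.

*Proof.* Call a large node *narrow* if $\rho=\rho(\nu)<\ell$. For a narrow node, consider the two subpaths of $P$ with clocks in $[\alpha-\rho,\alpha+\rho]$ and $[\beta-\rho,\beta+\rho]$. They contain all breakpoints of $I$ and $J$. The part of $P$ between them is therefore either contained in $I$ or disjoint from $I$. In the second case (B.1) would give $\tau(I)\le6L$, which is impossible. Consequently,
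$$I\text{ contains all edges between the two subpaths, and }J\text{ lies within them.}\tag{B.3}$$

(i) Let $R(\nu)$ be the sum of $\rho$ over the large nodes in the subtree of $\nu$. We prove by induction that
$$\tau(\nu)\le62\,\theta R(\nu)+\begin{cases}56L&\text{if }\nu\text{ is narrow},\\50L&\text{otherwise.}\end{cases}\tag{B.4}$$
A leaf, or an inner node that is not large, has $\tau\le50L$. For a large node with $\rho=\ell$, the bounds for its children give
$$\tau(\nu)\le112L+62\,\theta(R(\nu)-\ell)=50L+62\,\theta R(\nu).$$

If $\nu$ is narrow, follow heavy children down to the first node $I_0$ that is not narrow. Let $R'$ be the sum of $\rho$ over the narrow nodes passed, including $\nu$, and let $\alpha_0,\beta_0$ be the extreme clocks of $I_0$. Each narrow node moves the extreme clocks outwards by at most its $\rho$. By (B.3), applied to the parent of $I_0$, the edges of $\nu\setminus I_0$ lie in the clock intervals
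$$[\alpha_0-R',\alpha_0+\ell]\quad\text{and}\quad[\beta_0-\ell,\beta_0+R'].$$
Hence $\tau(\nu)\le\tau(I_0)+6L+4\theta R'$, and (B.4) follows from the bound for $I_0$.

Summing (B.4) over the at most $D$ branches with temporal edges gives
$$n-1\le56LD+62\,\theta\sum\rho .$$
Since $LD=n/200$ and $n\ge200$, this proves (i).

(ii) Let $\mathcal N$ be the set of large nodes with $\tau(J)\ge1$. The minimal nodes with $\tau\ge25L$ are disjoint, so there are at most $n/(25L)$ of them. Each member of $\mathcal N$ is an ancestor of one of them. By property 3 of Lemma B.1,
$$|\mathcal N|\le\frac{Dn}{25L}\le\frac n{25}.$$

For every node $\nu$ of a branch,
$$\tau(\nu)\le50L+2\sum\min(\tau(J),25L),$$
where the sum runs over the members of $\mathcal N$ in its subtree. This is immediate if $\nu$ is not large. For a large node it follows by induction, using only the heavy child if $\tau(J)<25L$, and both children otherwise.

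Each term satisfies $\min(\tau(J),25L)\le25\,\theta\rho+2$. This is clear if $\rho=\ell$. For a narrow node, (B.1) and (B.3) give $\tau(J)\le8\theta\rho+2$. Summing over the branches with temporal edges, we obtain
$$n-1\le50LD+4|\mathcal N|+50\,\theta\sum_{\mathcal N}\rho\le0.41\,n+50\,\theta\sum_{\mathcal N}\rho .$$
This proves (ii). ∎

### B.3. Construction of random paths

**Lemma B.4.** Let $(y(\xi),T(\xi))$ be a continuous curve with $y(\xi)\in[0,n]^s$ and with $T$ increasing strictly from $1$ to $n$. There is a simple path from slice $1$ to slice $n$, with a nondecreasing clock, such that for each of its vertices $z$:

- $t(z)\le T(\xi(z))\le t(z)+1$;
- the shadow of $z$ lies within distance $C$ of $y(\xi(z))$.

*Proof.* Follow the point $x(\xi)=(y(\xi),\varphi(y(\xi),T(\xi)))$. For each $t<n$, the parameter interval on which $t\le T\le t+1$ is compact. By (G1), it splits into finitely many closed intervals, each mapped into one support of slice $t$.

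List these unknowns in order, labelled by the left ends of their intervals. Append an unknown of slice $n$ whose support contains the final point, labelled by the final parameter. Consecutive supports intersect, so the list is a walk. Erase its loops.

Each listed support meets the curve within distance $c_0$ of the singularity of its own slice. By (G1) and (G2), its diameter is $O(1)$. ∎

When several paths satisfy the lemma, we take the first in a fixed list. If $T$ has slope at most $2\theta$, the clock satisfies (B.1).

Let $X:\mathbb R\to[0,\ell/2]$ interpolate linearly between independent uniform values at the multiples of $\ell$. Its slope is at most $1/2$ in absolute value.

**Lemma B.5.** Suppose $\xi_1,\xi_2,\xi_3$ satisfy (B.2) with $0\le\rho\le\ell$. The probability that $X(\xi_1),X(\xi_2),X(\xi_3)$ lie in three prescribed intervals of length $\eta$ is at most
$$C\,\frac{(\eta/\ell)^2}{1+\rho/\eta}.$$

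*Proof.* Write $X(\xi)=\sum_kw_k(\xi)X(k\ell)$ with the usual hat functions $w_k$. Some weight is at least $1/2$, so each single event has probability at most $4\eta/\ell$. The first event is independent of the other two together. This proves the claim when $\rho\le\eta$.

Otherwise, assume $\xi_2<\xi_3$ and put $\varepsilon=(\xi_3-\xi_2)/\ell$. Since $\sum_kw_k=1$ and $\sum_kkw_k(\xi)=\xi/\ell$,
$$\varepsilon=\sum_{k<k'}(k'-k)\big(w_k(\xi_2)w_{k'}(\xi_3)-w_{k'}(\xi_2)w_k(\xi_3)\big).$$
At most six terms are nonzero, and each has $k'-k\le\varepsilon+2$. One of these $2\times2$ determinants is therefore at least $\varepsilon/(6(\varepsilon+2))\ge\rho/(18\ell)$.

Condition on all nodal values except the corresponding two. The pair $(X(\xi_2),X(\xi_3))$ then has density at most $72/(\ell\rho)$. The probability of all three events is at most $288\,\eta^3/(\ell^2\rho)$, as required. ∎

### B.4. Analysis: singularities with $q\ge3$

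An implicit step can carry a path far in space. We use this to wind the path around the singularity once every $\Theta(L)$ steps.

Take $\ell=n/8$ and $\theta=L/\ell\le1$. Let $X_1,\dots,X_s$ be independent copies of $X$, and define the random helix
$$\begin{aligned}(y_1,y_2)&=\Big(\frac n2,\frac n2\Big)+\Big(\frac n4+X_1(\xi)\Big)\Big(\cos\frac\xi n,\ \sin\frac\xi n\Big),\\ y_{i+1}&=X_i(\xi)\qquad(2\le i\le s-1),\\ T&=\theta\,(\xi+X_s(\xi)).\end{aligned}$$
The slope of $T$ lies in $[\theta/2,3\theta/2]$. Restrict the curve to $1\le T\le n$, and let $P$ be the path given by Lemma B.4.

Suppose an unknown lies on the paths of two realizations $(X_i)$ and $(X_i')$, with clocks $\xi$ and $\xi'$. Comparing times gives
$$|\xi-\xi'|\le\frac1\theta+\frac\ell2\le\frac{3n}{16}.$$
The two angles thus differ by at most $3/16$. The two positions are $O(1)$ apart and have radius at least $n/4$, so in fact $|\xi-\xi'|=O(1)$. Since the slopes of the $X_i'$ are bounded, it follows that
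$$|X_i'(\xi)-X_i(\xi)|\le C\quad(i<s),\qquad|X_s'(\xi)-X_s(\xi)|\le C/\theta.\tag{B.5}$$

Fix a realization and a large node $\nu$ of its tree, and put $\rho=\rho(\nu)$. Every realization counted in $\pi(\nu)$ contains the breakpoints from (B.2), so it satisfies (B.5) at the three fixed clocks $\xi_1,\xi_2,\xi_3$. Apply Lemma B.5 to each coordinate, with $\eta=2C$ for $i<s$ and $\eta=2C/\theta$ for $i=s$. We get
$$\frac1{\pi(\nu)}\ge c\,n^{2s-2}L^2\,(1+\rho)^{s-1}(1+\theta\rho).\tag{B.6}$$

Since $s\ge2$, the product of the last two factors is at least $\rho$. Lemmas B.2 and B.3(i) give
$$W(D)\ge c\,n^{2s-2}L^2\,\frac n\theta\ge c\,n^{2s}L\ge c\,\frac{n^{2q-1}}D .$$

The same product is also at least $\theta\rho^s$. If $D^2\le n/200$, then $D\le L$. Lemma B.3(ii) and Hölder's inequality give
$$\theta\sum_{\mathcal N}\rho^s\ge\theta\Big(\frac{25L}{Dn}\Big)^{s-1}\Big(\frac n{100\theta}\Big)^s\ge c\,n\Big(\frac nD\Big)^{s-1}.$$
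Consequently,
$$W(D)\ge c\,n^{2s-2}L^2\,n\Big(\frac nD\Big)^{s-1}\ge c\,\frac{n^{3q-3}}{D^q}.$$

### B.5. Analysis: singularities with $q=2$

Take $\theta=1$ and $\ell=L$. Use the curve $T(\xi)=\xi$, $y(\xi)=Y+X(\xi)$, where $Y$ is uniform on $[0,n/2]$ and independent of $X$.

An unknown determines its clock to within $1$. It can lie on $P$ only if $Y$ belongs to a fixed interval of length $O(L)$. Conditioning on $Y$ and applying Lemma B.5 with $\eta=O(1)$ gives, for every large node,
$$\pi(\nu)\le C\,\frac Ln\cdot\frac1{L^2(1+\rho(\nu))}.$$
Lemmas B.2 and B.3(i) yield $W(D)\ge c\,n^2L\ge c\,n^3/D$. This implies both inequalities for $q=2$ and completes the proof of Theorem 1. ∎

## Appendix C. Computational complexity with factorized slices

We use the path lemma of Rose, Tarjan and Lueker [14]. It states that two vertices are adjacent in the filled graph exactly when they are joined by a path whose inner vertices precede both in the ordering.

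### C.1. Upper bound

Form $A_t=1-(1-\mathsf L_t)(1-\mathsf U_t)$ for all $t$. This takes work $\tilde O(n^{3s-2})$ and temporal depth $0$, and the result lies in the filled pattern.

By the path lemma, every filled entry joins some $S(Q)$ to $F(Q)$. Hence the fronts of Appendix A.1 are unchanged. For a cube of side $m$, each slice has $\tilde O(m^{2s-2})$ entries with a row or column in $V(Q)$. Thus Appendix A.2 applies without change. For $D\ge\sqrt n$, its work bound is $\tilde O(n^{3q-4}/D)$.

### C.2. Lower bound

Lemmas B.1 and B.2 apply to simple paths that, in each slice, use edges of $\mathsf L_t$ first and edges of $\mathsf U_t$ afterwards. Indeed, the monomials of these paths occur in the solution.

**The paths.** For a grid point $x$ with first coordinate less than $n/2$, let $\bar x$ be its projection onto the plane $y_1=n/2$. Along the grid line from $x$ to $\bar x$, keep each vertex that comes later in the ordering than all previous ones. By the path lemma, these vertices form a path of $\mathsf L$-edges from $x$ to $\bar x$. Its reverse consists of $\mathsf U$-edges. The same lemma shows that any two vertices of the plane are adjacent in the filled graph.

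Put $k=8D$ and $L=\lfloor n/k\rfloor$, where we may assume that $D$ is an integer. Choose the following independently and uniformly:

- times $t_i\in\{(i-1)L+1,\dots,iL\}$ for $1\le i\le k$;
- grid points $x_0,\dots,x_k$ with $y_1<n/2$, where $y_2<n/2$ for even indices and $y_2>n/2$ for odd indices.

The path starts at $x_0$ and keeps its position from slice to slice, except at the times $t_i$. In slice $t_i$ it goes from $x_{i-1}$ to $\bar x_{i-1}$, takes the edge to $\bar x_i$, and descends to $x_i$. This path is simple and has the required form.

Removing the edges $\bar x_{i-1}\to\bar x_i$ divides it into *stretches* $0,\dots,k$. The time and the second coordinate of an unknown determine the only stretch to which it can belong.

**The probability.** A given unknown lies in stretch $i$ only if $x_i$ is on a prescribed grid line, which has probability $O(n^{1-s})$. In addition, either its first coordinate equals that of $x_i$, or its time equals $t_i$ or $t_{i+1}$, where these are defined. This second condition has probability $O(1/L)$ and is independent of the choice of lines.

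For unknowns in three different stretches, the second conditions for the first and last of them involve disjoint random variables. All three unknowns therefore lie on the path with probability at most $Cn^{3-3s}L^{-2}$.

**The count.** Call an inner node of a branch *rich* if the breakpoints of its children meet at least three stretches. Let $\sigma(I)$ be the number of stretches that contain a vertex of $I$.

If a node with children $I,J$ is not rich, all their breakpoints lie in at most two stretches. The part of the path between these stretches is contained in one child or is disjoint from both. Hence
$$\sigma(I\cup J)\le\max(\sigma(I),\sigma(J),2).$$
At a rich node, $\sigma(I\cup J)\le\sigma(I)+\sigma(J)$, and at a leaf, $\sigma\le2$. By induction, a branch with $j$ rich nodes has $\sigma\le2+2j$.

Each of the stretches $1,\dots,k-1$ contains a temporal edge, and at most $D$ branches contain temporal edges. There are thus at least $(k-1-2D)/2\ge2D$ rich nodes. Lemma B.2 gives
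$$W_{LU}(D)\ge c\,D\,n^{3s-3}L^2\ge c\,\frac{n^{3q-4}}D .$$
This completes the proof of Theorem 4. ∎
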